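# Smooth Approximation of Generalized Monotone Maps

Claude

*Autonomous unpublished manuscript*

Every continuous quasimonotone map on an open convex subset of $R^n$ is shown to be a locally uniform limit of $C^\infty$ quasimonotone maps. Every continuous pseudomonotone map on such a set is, on each compact convex subset, a uniform limit of polynomial maps that satisfy the strict Jacobian criterion for pseudomonotonicity on that subset. For continuous maps without zeros this property characterizes pseudomonotonicity. The maps need not be gradients, and no Lipschitz condition is assumed.

*Keywords*: Quasimonotone map, pseudomonotone map, smooth approximation, Jacobian criterion.

*2020 Mathematics Subject Classification:* 47H05, 26B25, 41A29, 90C33.

## 1. Introduction

Pseudomonotone and quasimonotone maps were studied by Karamardian [11] and by Karamardian and Schaible [12]. They replace monotone maps in the theory of variational inequalities, and in consumer theory they express versions of the weak axiom of revealed preference. A differentiable map $G$ is tested for these properties by restricting its Jacobian to the orthogonal complement of $G(x)$; see [3], [13], [14]. The strict form of the test is

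$$\langle G(x),u\rangle=0,\quad u\ne0\quad\Longrightarrow\quad\langle u,DG(x)u\rangle>0. \tag{1.1}$$

Luc and Schaible [17] carried such tests over to locally Lipschitz maps by means of Clarke's generalized Jacobian. A version with Dini derivatives is given in [9].

These criteria apply to a given map. They do not tell whether every nonsmooth generalized monotone map can be approximated by smooth ones. For monotone maps this is easy: one takes a convolution and adds a small multiple of the identity. Neither operation preserves pseudomonotonicity. For convex preferences, approximation theorems were proved by Kannai [10] and Mas-Colell [18]. They rely on a family of convex level sets, and for $n\ge3$ the hyperplanes $F(x)^\perp$ need not be tangent to any such family. A related result in geometry is Vittone's smoothing of intrinsic Lipschitz graphs [19, Theorem 1.6]. It bounds the new Lipschitz constant in terms of the old one, whereas here an inequality has to be kept with arbitrarily small loss. We know of no earlier approximation theorem for general continuous pseudomonotone or quasimonotone maps.

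The present paper settles the question for continuous maps on open convex sets in every finite dimension. Each such quasimonotone map is a locally uniform limit of $C^\infty$ quasimonotone maps (Theorem 5.3). Each such pseudomonotone map is, on any compact convex subset, a uniform limit of polynomial maps satisfying (1.1) on that subset (Theorem 6.1). Among continuous maps without zeros, pseudomonotonicity is therefore exactly the closure of the differentiable criterion (1.1).

A first regularization, in the spirit of Lasry and Lions [16], makes the direction of $F$ Lipschitz along $F^\perp$ and Hölder of exponent $1/2$ across it. At this exponent, averaging produces an error in (1.1) which is bounded but need not be small. We remove the error by small deformations of the space, using induction on the dimension and an extremal choice of the error matrix. Several ingredients have known origins. The deformations use corrugations as in [7]. The abundance of nearly linear scales comes from an argument of Dafermos [4] and a packing estimate of the kind used in [5]. The barriers are modeled on the maximum principle of Bony [1] and on the growth and doubling arguments of [15] and [6]. Some constants are obtained by compactness and are not explicit.

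Section 2 introduces a local normal form and the basic operations on it. Section 3 constructs the barriers, and Section 4 proves the smoothing result in normal form. Quasimonotone maps are treated in Section 5 and pseudomonotone maps in Section 6. We end this section with definitions and notation.

The letter $S$ stands for a nonempty open convex subset of $R^n$, and "smooth" means $C^\infty$. Symmetric matrices carry the operator norm and are ordered as quadratic forms. A map $F:S\to R^n$ is

*quasimonotone* if $\langle F(x),x'-x\rangle>0$ implies $\langle F(x'),x'-x\rangle\ge0$ for all $x,x'\in S$;

*pseudomonotone* if $\langle F(x),x'-x\rangle\ge0$ implies $\langle F(x'),x'-x\rangle\ge0$ for all $x,x'\in S$, or equivalently if this holds with both inequalities strict.

Condition (1.1) is unchanged when $G$ is multiplied by a smooth positive function. On a compact set it is stable under $C^1$-small perturbations.

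Suppose that a $C^1$ map $G$ satisfies (1.1) on a compact convex set $K$. There is $c>0$ such that $\langle u,DG(x)u\rangle\ge c$ whenever $x\in K$, $|u|=1$ and $|\langle G(x),u\rangle|\le c$. Hence $\varphi(t)=\langle G(x+tu),u\rangle$ satisfies $\varphi(t)\ge\min\{ct,c\}$ for $t\ge0$, as long as $\varphi(0)\ge0$ and the segment stays in $K$. Consequently, for some $c'>0$ and all $x,x'\in K$,

$$\langle G(x),x'-x\rangle\ge0\quad\Longrightarrow\quad\langle G(x'),x'-x\rangle\ge c'|x'-x|^2. \tag{1.2}$$

In particular $G$ is strictly and strongly pseudomonotone on $K$.

## 2. Maps in Normal Form

In Sections 2–4 we consider maps of the form $(f,-1)$, where $f:\Omega\to R^m$, the set $\Omega\subset R^{m+1}$ is open, and $m\ge1$. Points are written $x=(y,z)\in R^m\times R$. Put

$$\tau(x,x')=z'-z-\langle f(x),y'-y\rangle,\qquad d(x,x')=\max\{|y'-y|,\ |\tau(x,x')|^{1/2}\}.$$

Fix $L\ge1$. We call $f$ *normal* if for all $x,x'\in\Omega$

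$$\max\{\tau(x,x'),\tau(x',x)\}\ge0, \tag{2.1}$$

$$|f(x')-f(x)|\le L\,d(x,x'). \tag{2.2}$$

Condition (2.1) is the quasimonotonicity of $(f,-1)$. By (2.2) and the identity

$$\tau(x,x'')=\tau(x,x')+\tau(x',x'')+\langle f(x')-f(x),y''-y'\rangle,$$

the function $d$ is symmetric and satisfies the triangle inequality, both up to constant factors.

For a map $g$ with values in $R^m$ and a smooth function $H$, let $\nabla_gH=\nabla_yH+H_zg$. This operator acts on maps componentwise. Let $D_g^2H$ be the symmetric $m\times m$ matrix given by

$$\langle v,D_g^2H\,v\rangle=\langle u,D^2H\,u\rangle,\qquad u=(v,\langle g,v\rangle).$$

For smooth $g$ put

$$J(g)=\operatorname{sym}\nabla_gg=\operatorname{sym}D_yg+\tfrac12\partial_z(g\otimes g).$$

The map $(g,-1)$ satisfies (1.1) exactly when $J(g)>0$. The last expression defines $J(g)$ as a distribution for every continuous $g$, and this distribution depends continuously on $g$ under locally uniform convergence.

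We use the affine maps and boxes

$$T_{x,r}(y',z')=(y+ry',\ z+r\langle f(x),y'\rangle+r^2z'),$$

$$B_R=\{|y|<R,\ |z|<R^2\},\qquad B(x,r)=T_{x,r}B_1=\{x':d(x,x')<r\}.$$

*In the coordinates $(x,r)$*, a map $g$ is read as $(g\circ T_{x,r}-f(x))/r$ and a function $H$ as $r^{-2}H\circ T_{x,r}$. Cutoff functions are simply composed with $T_{x,r}$. To *place* a function at $(x,r)$ is to perform the inverse operation. In these coordinates $f$ is again normal and vanishes at $0$, and the quantities $\nabla_fg$, $J(g)$, $H_z$, $D_g^2H$ are unchanged. By (2.2),

$$|D(T_{x,r}^{-1}T_{x',r'})|\le C(R)\,r'/r\qquad\text{if } r'\le r \text{ and } d(x,x')\le Rr. \tag{2.3}$$

Every subset of $\Omega$ contains an *$r$-net*, that is, points at mutual distance at least $cr$ whose boxes of radius $r$ cover the subset. The volume of $B(x,r)$ is a fixed multiple of $r^{m+2}$. Hence the boxes of radius $Rr$ around the points of an $r$-net overlap at most $C(R)$ times.

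The following convention holds through Section 4. Constants may depend on $m$, $L$ and parameters fixed earlier, but never on $f$, $\Omega$, a base point or a scale. A construction at scale $r$ uses only the values of $f$ within distance $Cr$. All assertions about it are made on

$$\Omega_{Cr}=\{x\in\Omega:\overline{B(x,Cr)}\subset\Omega\},$$

where $C$ is increased finitely many times.

Let $\mathcal E$ be the set of normal maps on all of $R^{m+1}$ that vanish at $0$. By the Arzelà–Ascoli theorem, a sequence of normal maps vanishing at $0$, whose domains contain larger and larger boxes $B_R$, has a subsequence converging locally uniformly to a member of $\mathcal E$. Thus $\mathcal E$ is compact. Moreover, if finitely many sets of the form $\{\psi:\sup_{B_R}|\psi-\phi|<\delta\}$ cover $\mathcal E$, then one of them contains $f$ in the coordinates $(x,r)$ whenever $x\in\Omega_{Cr}$.

A member of $\mathcal E$ is called *linear* if it has the form $\phi(y,z)=My$. Then $|M|\le L$ by (2.2). Also $\operatorname{sym}M\ge0$, by (2.1) applied to $0$ and $(y,\langle My,y\rangle/2)$. A pair $(x,r)$ is *$\eta$-flat* if, in the coordinates $(x,r)$, the map $f$ is within $\eta$ of a linear member of $\mathcal E$ on $B_{1/\eta}$.

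Finally, a smooth map $g$ is *$(s,C)$-regular* if

$$|g-f|\le Cs,\qquad|\nabla_fg|\le C,\qquad|g_z|\le C/s. \tag{2.4}$$

This implies $|J(g)|\le C+C^2$. By (2.3), it amounts to a $C^1$ bound for $g$ on each fixed box in all the coordinates $(x,s)$.

**Lemma 2.1.** *There is a constant $C_0$ such that every normal $f$ has smooth approximations $f_s$, $s>0$, with the following properties.*

(i) *The map $f_s$ is $(s,C_0)$-regular, and in the coordinates $(x,s)$ its second derivatives at $0$ are bounded by $C_0$.*

(ii) *If $\sigma$ is smooth and positive with $|\nabla_f\sigma|+\sigma|\sigma_z|\le1$, then $g(x)=f_{\sigma(x)}(x)$ satisfies (2.4) with $s=\sigma(x)$ and $C=C_0$, and $|J(g)|\le C_0$.*

(iii) *For all $\kappa,\delta>0$ there is $\eta>0$ such that $J(f_{\kappa\rho})\ge-\delta I$ on $B(x,2\rho)$ whenever $(x,\rho)$ is $\eta$-flat.*

**Proof.** Take $\zeta\in C_c^\infty(B_1)$, nonnegative and even in $y$, with $\zeta(0)>0$. Define

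$$f_s(x)=\frac{\int\zeta(T_{\xi,s}^{-1}x)f(\xi)\,d\xi}{\int\zeta(T_{\xi,s}^{-1}x)\,d\xi}.$$

Only points with $d(x,\xi)\le Cs$ contribute, and the denominator is at least $cs^{m+2}$. The formula commutes with our changes of coordinates. In the coordinates $(x,s)$, every derivative with respect to the point and the scale is bounded by a constant near the point $0$ and the scale $1$. This gives (i) and $|\partial_sf_s|\le C$. Then (ii) follows by the chain rule.

If $f=My$, integration in the last coordinate of $\xi$ leaves a convolution in $y$ with an even kernel, so $f_s=f$. For fixed $\kappa$, the map $f_\kappa$ depends continuously in $C^1(B_2)$ on $f$. This gives (iii). □

Letting $s\to0$ shows that the distribution $J(f)$ is a function bounded by $C_0$.

We next describe the effect of a vertical deformation.

**Lemma 2.2.** *Let $g$ and $H$ be smooth, with $|H_z|\le1/2$. Put $\Phi(y,z)=(y,z+H(y,z))$ and define the deformation $\hat g$ of $g$ by $H$ through $\hat g\circ\Phi=g+\nabla_gH$. Then*

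$$J(\hat g)\circ\Phi=(1+H_z)J(g)+D_g^2H. \tag{2.5}$$

*If $g$ is $(s,C)$-regular and $H$ has $C^2(B_1)$ norm at most $C$ in all coordinates $(x,s)$, then $\hat g$ is $(s,C')$-regular for a constant $C'$.*

**Proof.** The differential $D\Phi$ sends $(v,\langle g,v\rangle)$ to $(v,\langle\hat g\circ\Phi,v\rangle)$. Differentiating $\langle g+\nabla_gH,v\rangle$ along the first of these vectors gives (2.5). For the last assertion, work in the coordinates $(x,s)$. There $g+\nabla_gH$ and the local inverse of $\Phi$ are bounded in $C^1$. □

The next lemma permits us to join approximations. It produces a small, almost convex function which is strongly convex wherever a certain cutoff function varies.

**Lemma 2.3.** *Let $K\subset U\subset R^k$, with $K$ compact and $U$ open, and let $\varepsilon,\Lambda>0$. There are $W,\chi\in C_c^\infty(U)$ such that $0\le\chi\le1$, $\chi=1$ near $K$, and*

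$$|W|+|\nabla W|\le\varepsilon,\qquad D^2W\ge-\varepsilon I,\qquad D^2W\ge\Lambda I\ \text{ on }\ \Sigma=\overline{\{0<\chi<1\}}.$$

**Proof.** Since $W$ may be multiplied by a constant, we may assume $\Lambda=1/2$ and $\varepsilon<1/2$. Start with any cutoff function $\chi_0$ for $K$ in $U$. We construct $\chi_i$ and $W_i$ for $i=1,\dots,k$, and write $\Sigma_i$ for the closure of $\{0<\chi_i<1\}$.

Let $0<\delta<1/8$. Choose smooth functions $b,\vartheta:R\to[0,1]$ such that $b=1$ on $[-\delta,\delta]$, $b=0$ outside $[-2\delta,2\delta]$, $\vartheta=0$ below $-\delta$, and $\vartheta=1$ above $\delta$. Put

$$u(x,t)=\chi_{i-1}(x)-\tfrac12-\tfrac14\sin t.$$

If $\delta$ is small, the mean $\bar b(x)$ of $b(u(x,t))$ over a period is at most $\varepsilon/2$ for all $x$. Let $\omega(x,t)$ be the periodic solution with mean zero of $\omega_{tt}=b(u)-\bar b$. It is smooth, and it vanishes where $\chi_{i-1}$ is $0$ or $1$. Set

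$$W_i(x)=\lambda^{-2}\omega(x,\lambda x_i),\qquad\chi_i(x)=\vartheta(u(x,\lambda x_i)).$$

Then $\chi_i=\chi_{i-1}$ wherever the latter is $0$ or $1$, so $\Sigma_i\subset\Sigma_{i-1}$. As $\lambda\to\infty$, the function $W_i$ tends to $0$ in $C^1$, and

$$D^2W_i=\big(b(u(x,\lambda x_i))-\bar b(x)\big)\,e_i\otimes e_i+O(1/\lambda).$$

On $\Sigma_i$ we have $b(u(x,\lambda x_i))=1$. Taking $\lambda$ large at each step, we obtain the assertion with $W=\sum W_i$ and $\chi=\chi_k$. □

We call $\Sigma$ the *wall* of the pair $(W,\chi)$. A locally finite sequence of cutoff functions $\chi_\alpha$, $\alpha\ge1$, gives the partition of unity

$$\pi_\alpha=\chi_\alpha\prod_{\alpha'<\alpha}(1-\chi_{\alpha'}),\qquad\pi_0=\prod_\alpha(1-\chi_\alpha). \tag{2.6}$$

Near a point that lies on none of the walls, one of these functions is identically $1$.

## 3. Nearly Linear Maps and Barriers

We first show that flat pairs are abundant.

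**Lemma 3.1.** *If $\phi\in\mathcal E$ and $J(\phi)$ is constant, then $\phi$ is linear.*

**Proof.** Fix $y_0,v\in R^m$ and put $u(t,z)=\langle\phi(y_0+tv,z),v\rangle$. Since $\phi$ is continuous, the hypothesis restricts to this plane. It gives $u_t+(u^2/2)_z=\kappa$ in distributions, with $\kappa$ constant.

We follow [4]. Let $q$ be any local solution of $q'=u(t,q)$. Integrating the equation between the curves $q$ and $q+h$ gives, for $t_1<t_2$,

$$\Big[\int_{q(t)}^{q(t)+h}u\,dz\Big]_{t_1}^{t_2}=\kappa h(t_2-t_1)-\frac12\int_{t_1}^{t_2}\big(u(t,q+h)-u(t,q)\big)^2dt.$$

Divide by $h$ and let $h\to0$ from both sides. We find $q''=\kappa$. Thus through every point there passes an entire solution, which is a parabola with second derivative $\kappa$.

Two such parabolas with different slopes at $t=0$ would meet with different slopes, which is impossible. Hence $u(0,\cdot)$ is constant, and $\phi$ does not depend on $z$. So $\operatorname{sym}D_y\phi$ is constant. All second derivatives of $\phi$ are linear combinations of first derivatives of $\operatorname{sym}D_y\phi$, and therefore vanish. □

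**Lemma 3.2.** *For $\eta>0$ and $c\in(0,1]$ there is a constant $N$ such that every box $B(x_0,cr)$ contains a point $x$ for which $(x,2^{-j}r)$ is $\eta$-flat for all but at most $N$ integers $j\ge0$.*

**Proof.** There are finitely many test functions $\zeta_1,\dots,\zeta_p$ of integral zero and a constant $c_1>0$ such that

$$\sum_i\Big|\int(J(f)\circ T_{x,\rho})\,\zeta_i\Big|^2\ge c_1\quad\text{whenever }(x,\rho)\text{ is not }\eta\text{-flat}. \tag{3.1}$$

Otherwise, running through a countable dense family of such test functions, we would obtain rescalings at non-flat pairs converging to some $\phi\in\mathcal E$ with constant $J(\phi)$. This contradicts Lemma 3.1.

Take $r=1$, put $r_j=2^{-j}$, and let $\zeta$ be one of the $\zeta_i$. Let $D_j:L^2(R^{m+1})\to L^2(B(x_0,1))$ be the operator with kernel

$$k_j(x,\xi)=r_j^{-m-2}\zeta(T_{x,r_j}^{-1}\xi).$$

For $j\ge i$, the kernel $\int k_i(x,\xi)k_j(x',\xi)\,d\xi$ of $D_iD_j^*$ vanishes unless $d(x,x')\le Cr_i$. By (2.3), the oscillation of $k_i(x,\cdot)$ on the support of $k_j(x',\cdot)$ is then at most $C2^{i-j}r_i^{-m-2}$. Since $k_j(x',\cdot)$ has integral zero, the kernel of $D_iD_j^*$ obeys the same bound. Schur's test gives $\|D_iD_j^*\|\le C2^{-|i-j|}$.

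It follows that $\|\sum D_j^*h_j\|^2\le C\sum\|h_j\|^2$, and by duality $\sum\|D_jh\|^2\le C\|h\|^2$. Apply this to the entries of the bounded matrix $J(f)$, restricted to $B(x_0,C)$. By (3.1), the number of non-flat scales has bounded integral over $B(x_0,1)$. The assertion follows. □

For the rest of this section fix a positive definite matrix $P$ and a number $\beta>0$. Define

$$\Theta(E)=\operatorname{tr}E+\beta\lambda_{\min}(E),\qquad E_fH=D_f^2H-H_zP,\qquad\mathcal M_fH=\Theta(E_fH).$$

The function $\Theta$ is superadditive, positively homogeneous, and positive on nonzero positive semidefinite matrices. For a smooth function $h$ of one variable,

$$E_f(h\circ u)=h'(u)E_fu+h''(u)\nabla_fu\otimes\nabla_fu. \tag{3.2}$$

We also use the *cores*

$$A_R=\{|y|<R/(4L),\ |z-R^2|<R^2/2\},\qquad A(x,r)=T_{x,r}A_1.$$

Note that $\overline{A_1}\subset B_2$.

A *barrier* for $\phi\in\mathcal E$ is a function $H\in C_c^\infty(R^{m+1})$ such that $\mathcal M_\psi H\ge0$ outside $A_1$ for all maps $\psi$ sufficiently close to $\phi$, uniformly on the support of $H$. Let $U_\phi$ be the union of $A_1$ and of the open sets $\{\mathcal M_\phi H>0\}$, where $H$ runs through all barriers.

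Barriers form a convex cone. Hence for each compact $D\subset U_\phi$ there is a barrier with $\mathcal M_\psi H\ge1$ on $D\setminus A_1$ for all $\psi$ close to $\phi$.

**Lemma 3.3.** *Let $\phi\in\mathcal E$, and let $Z$ be the complement of $U_\phi$.*

(i) *If a smooth function $u$ has a local maximum relative to $Z$ at $x_0\in Z$, then $\nabla_\phi u(x_0)=0$ and $\mathcal M_\phi u(x_0)\le0$.*

(ii) *If $x_1\in U_\phi$, then $U_\phi$ contains every $x$ with $\tau(x_1,x)>L^2|y-y_1|^2$, where $\tau$ is formed with $\phi$.*

**Proof.** Suppose that (i) fails. Subtracting $u(x_0)+|x-x_0|^4$, we may assume that the maximum is strict and equal to $0$. If $\nabla_\phi u(x_0)\ne0$, replace $u$ by $e^{ku}-1$ with $k$ large. By (3.2) we may then assume in all cases that $\mathcal M_\phi u>0$ on a closed ball $V$ around $x_0$, and that $u<0$ on $Z\cap V\setminus\{x_0\}$.

Let $\chi$ be a cutoff function supported in $V$ and equal to $1$ on a smaller open ball $V'$ around $x_0$. For small $\delta>0$, the compact set

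$$D=\{x\in V\setminus V':u(x)\ge-\delta\}$$

lies in $U_\phi$. Take a smooth convex nondecreasing function $h$ that vanishes exactly on $(-\infty,-\delta]$. By (3.2), $\mathcal M_\psi(\chi h(u))$ is nonnegative outside $D$ and positive at $x_0$, for $\psi$ close to $\phi$. Adding a large multiple of a barrier that is associated with $D$ as above, we obtain a barrier which shows that $x_0\in U_\phi$. This is a contradiction.

For (ii), use the coordinates $(x_1,1)$, in which (i) remains valid. Put

$$u_T=z-z^2/T-L^2|y|^2.$$

The ellipsoids $\{u_T\ge0\}$ increase with $T$, shrink to $0$ as $T\to0$, and cover $\{z>L^2|y|^2\}$. Suppose that one of them meets $Z$, and take the least such $T$. Then $u_T$ attains its maximum $0$ on $Z$ at a point $x_0=(y_0,z_0)\ne0$. By (i),

$$(1-2z_0/T)\,\phi(x_0)=2L^2y_0.$$

If $z_0\le T/2$, then $0<z_0\le2L^2|y_0|^2$, and (2.2) gives $2L^2|y_0|\le|\phi(x_0)|\le\sqrt2L^2|y_0|$. This is impossible. Hence $\partial_zu_T(x_0)<0$.

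Now pass to the coordinates $(x_0,1)$. There the gradient of $u_T$ at $0$ points vertically downward. So there are $R,\delta>0$, with $R\delta<1$, such that $z\ge-R|y|^2$ on

$$Z'=Z\cap\{|y|<\delta,\ |z|<\delta\}.$$

Suppose that $z<0$ somewhere on $Z'$. For small $\varepsilon>0$ the function

$$w=\frac z{|y|}+\frac\varepsilon{\delta-|y|}$$

has a negative infimum on $Z'\cap\{y\ne0\}$. The infimum is attained, because $z\ge-R|y|^2$ on $Z'$. At a minimizer $x$ we have $\tau(0,x)=z<0$. So (2.1) gives $\langle\phi(x),y\rangle-z\ge0$, and

$$\langle\nabla_\phi w,y\rangle=\frac{\langle\phi(x),y\rangle-z}{|y|}+\frac{\varepsilon|y|}{(\delta-|y|)^2}>0.$$

This contradicts (i). Thus $z\ge0$ on $Z'$, and $-z$ has a local maximum on $Z$ at $0$. But $\mathcal M_\phi(-z)=\Theta(P)>0$, again contradicting (i). □

The next lemma links two consecutive scales. Its essential feature is that the last coefficient in (3.4) is smaller than the reciprocal of the coefficient $\lambda$ in (3.3).

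**Lemma 3.4.** *There are constants $l=2^p\ge2$, $\lambda\ge1$, $C_*\ge1$, $\eta_0>0$ and a finite family $\mathcal H\subset C_c^\infty(R^{m+1})$ with the following properties. In any coordinates $(x,r)$, some $H\in\mathcal H$ satisfies*

$$\mathcal M_fH\ge1_{A_l}-\lambda1_{A_1}. \tag{3.3}$$

*If $(x,r)$ is $\eta_0$-flat, then in these coordinates some $H'\in\mathcal H$ satisfies*

$$\mathcal M_fH'\ge1_{B_2}-C_*1_{A_1}-(4\lambda)^{-1}1_{B_{2l}}. \tag{3.4}$$

**Proof.** Let $\phi\in\mathcal E$ and $x_1=(0,1)\in A_1$. Since $|\phi(x_1)|\le L$, on $\overline{A_2}$ we have

$$\tau(x_1,x)\ge\tfrac12>L^2|y|^2.$$

So $\overline{A_2}\subset U_\phi$ by Lemma 3.3. Compactness of $\mathcal E$ gives (3.3) for $l=2$, with a finite family and a constant $\lambda_1\ge1$. Place such functions at the scales $2^ir$, $0\le i<p$, and add them with weights $\lambda_1^{p-1-i}$. This gives (3.3) for every $l=2^p$, with $\lambda=\lambda_1^p$.

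For (3.4), consider a linear $\phi=My$ in $\mathcal E$. If a ball with center $q$ touches $Z$ from outside, Lemma 3.3(i) applies to $-|x-q|^2$. Hence the smooth vector fields $(v,\langle My,v\rangle)$ are orthogonal to all exterior ball normals of $Z$. By Bony's theorem [1], the flow of a locally Lipschitz vector field with this property preserves the closed set $Z$. These flows therefore preserve $U_\phi$.

Suppose first that $M$ is not symmetric. Following the flows above a closed polygon changes $z$ by $\oint\langle My,dy\rangle$, which can be any real number. So $U_\phi=R^{m+1}$. A barrier then gives (3.4) near $\phi$, even without the last term.

Suppose now that $M$ is symmetric, so $M\ge0$. The orbits of the flows are the level sets of $w=z-\langle My,y\rangle/2$. By Lemma 3.3(ii), $U_\phi$ contains $\{(0,z):z\ge1\}$, and hence contains $\{w\ge1\}$. On $B_2$ we have $|w|\le w_1:=4+2L$.

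Let $\omega(y)=\exp(-\sqrt{1+|y|^2})$, so that $D^2\omega\le\omega I$. Choose $k$ with $kP\ge2I$. Choose a nonnegative $h\in C_c^\infty(R)$, positive on $[-w_1,w_1]$, such that $h'\ge kh$ on $(-\infty,w_1]$. Since $\nabla_\phi w=0$,

$$E_\phi\big(-\omega(y)h(w)\big)=\omega h'(M+P)-hD^2\omega\ge\omega hI\qquad\text{on }\{w\le w_1\}.$$

Cut off $\omega$ between the radii $l/(2L)$ and $l/L$, and multiply by a constant. For large $l$ we obtain $H_0\in C_c^\infty(B_{2l})$ such that

$$\mathcal M_\psi H_0\ge1_{B_2}-Ce^{-l/(2L)}1_{B_{2l}}\qquad\text{on }\{w\le w_1\}$$

for all $\psi$ close enough to $\phi$. Here $C$ depends on neither $l$ nor $M$. The part of the support of $H_0$ in $\{w\ge w_1\}$ is a compact subset of $U_\phi$. After adding a barrier, the inequality holds everywhere, with an extra term $-C_*1_{A_1}$.

Since $\lambda=\lambda_1^p$ is a fixed power of $l$, we can fix $l$ so that $Ce^{-l/(2L)}\le(4\lambda)^{-1}$. The linear members of $\mathcal E$ form a compact set, so finitely many of the neighborhoods just obtained cover it. This determines $C_*$, $\eta_0$ and $\mathcal H$. □

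We now join these functions across many scales. It is important that $\gamma$ and $C$ below do not depend on $\eta$.

**Proposition 3.5.** *For every $\delta>0$ there are constants $\gamma>0$ and $C$ with the following property. For each $\eta\in(0,\eta_0]$ there are constants $\gamma'>0$ and $C'$ such that, for every normal $f$ and $r>0$, there exist a smooth function $H$ and $\eta$-flat pairs $(x_i,\rho_i)$ satisfying:*

(i) *$r/C'\le\rho_i\le r$, and the boxes $B^i=B(x_i,2\rho_i)$ are disjoint;*

(ii) *$|H_z|+|E_fH|\le\delta$;*

(iii) *$\mathcal M_fH\ge\gamma'$ outside the cores $A(x_i,\rho_i)$, and $\mathcal M_fH\ge\gamma$ on $B^i\setminus A(x_i,\rho_i)$;*

(iv) *in the coordinates $(x_i,\rho_i)$, the second derivatives of $H$ on $B_2$ are bounded by $C$; in any coordinates $(x,r)$, its $C^3(B_1)$ norm is at most $C'$.*

**Proof.** Take a $c_1r$-net with $c_1$ small. Move each of its points within a box of much smaller radius $c_2r$ to a point given by Lemma 3.2. The resulting points $x_i$ have mutual distance at least $cr$, with $c$ independent of $\eta$. Each has at most $N$ non-flat dyadic scales. The cores $A(x_i,r)$ cover the region considered, since $x-(0,r^2)$ is always within distance $Cc_1r$ of some $x_i$.

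Put $r_j=l^{-j}r$. Choose an integer $N'\ge1$ with $2^{N'}\ge(2\lambda)^N$, and let $k_2=(N+1)N'$. A large integer $k_1$ will be chosen below.

Fix $i$, and call $j$ flat if $(x_i,r_j)$ is $\eta$-flat. There is $k\in(k_1,k_1+k_2]$ such that the last $N'$ indices up to $k$ are flat. Set $\rho_i=r_k$.

Let $\mathbf a_j$ and $\mathbf b_j$ be the indicators of $A(x_i,r_j)$ and $B(x_i,2r_j)$. For $1\le j\le k$, place at $(x_i,r_j)$ a function $H_j$ from (3.3). If $j$ is flat, place there also a function $H_j'$ from (3.4). Otherwise put $H_j'=0$. Define

$$a_j=(2\lambda)^{j-k},\qquad b_k=\frac1{2C_*},\qquad b_{j-1}=\begin{cases}b_j/(4\lambda)&\text{if }j\text{ is flat},\\ b_j&\text{otherwise}.\end{cases}$$

In passing from $j$ to $j-1$, the ratio $b_j/a_j$ is halved if $j$ is flat, and is multiplied by $2\lambda$ otherwise. By the choice of $N'$ and $k$, we have $2C_*b_j\le a_j$ for all $j$. Hence, in both cases,

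$$\mathcal M_f(a_{j-1}H_j+b_jH_j')\ge a_{j-1}\mathbf a_{j-1}-a_j\mathbf a_j+b_j\mathbf b_j-b_{j-1}\mathbf b_{j-1}.$$

The sum $H^i$ of the functions $a_{j-1}H_j+b_jH_j'$ therefore satisfies

$$\mathcal M_fH^i\ge a_0\mathbf a_0-b_0\mathbf b_0+(2C_*)^{-1}\mathbf b_k-\mathbf a_k. \tag{3.5}$$

For every $i$,

$$a_0\ge a:=(2\lambda)^{-k_1-k_2},\qquad b_0\le(4\lambda)^{N-k_1}.$$

The cores $A(x_i,r)$ cover, and the boxes $B(x_i,2r)$ have bounded overlap. So for large $k_1$ the sum over $i$ of $a_0\mathbf a_0-b_0\mathbf b_0$ is at least $a/2$. For large $k_1$ the boxes $B^i$ are also disjoint.

The coefficients in $H^i$ have sum at most $2$, the family $\mathcal H$ is finite, and $H^i$ is supported in $B(x_i,Cr)$. Thus $H=t\sum_iH^i$ satisfies (ii) for some $t>0$ independent of $\eta$. By (3.5), it satisfies (iii) with $\gamma=t/(2C_*)$ and $\gamma'=ta/2$.

Finally, if $k_1$ is large, the separation of the centers ensures that every term whose support meets $B^i$ has scale at least $\rho_i$. Then (2.3) gives the first bound in (iv), independently of $\eta$. The second bound holds because all scales lie between $l^{-k_1-k_2}r$ and $r$. □

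## 4. Smoothing of Maps in Normal Form

Call a symmetric matrix $P$ *admissible* if there is a constant $C$ such that, for every normal $f$ and every $s>0$, some $(s,C)$-regular map $g$ on $\Omega_{Cs}$ satisfies $J(g)\ge-P$. By rescaling, it suffices to check one value of $s$. Any matrix above an admissible one is admissible.

Lemma 2.1 shows that $C_0I$ is admissible. We shall prove that $\varepsilon I$ is admissible for every $\varepsilon>0$. The induction hypothesis first confines the error to one direction.

**Lemma 4.1.** *Suppose that $m=1$, or that all positive definite matrices are admissible in dimension $m-1$. Then for each $\varepsilon>0$ there is $\Lambda$ such that $\varepsilon I+\Lambda\,\xi\otimes\xi$ is admissible for all unit vectors $\xi\in R^m$.*

**Proof.** For $m=1$ this follows from Lemma 2.1. Let $m\ge2$. Normality is invariant under orthogonal changes of $y$, so we may take $\xi=e_m$ and $s=1$. Write $y=(y',t)$. Let $J'$ denote the upper left $(m-1)\times(m-1)$ block of $J$. It involves only the first $m-1$ components of a map, restricted to a slice $t=\mathrm{const}$.

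On each slice, the first $m-1$ components of $f$ form a normal map with the same $L$. Let $\theta>0$ be small and $t_i=i\theta$ for integers $i$. On the slice $t=t_i$ choose a $(1,C)$-regular approximation $g_i$ with $J(g_i)\ge-\varepsilon I$. Let $u$ be the last component of the smooth map $f_1$ of Lemma 2.1. For $|t-t_i|\le\theta$, let $G_i(\cdot,t,\cdot)$ be the deformation of $g_i$ by the function

$$(y',z)\mapsto(t-t_i)\,u(y',t_i,z).$$

This construction commutes with passage to coordinates $(x,1)$ centered on the slice $t=t_i$. In these coordinates $u$ is bounded in $C^2$ and $g_i$ in $C^1$. Hence $(G_i,u)$ is $(1,C)$-regular on the slab $|t-t_i|\le\theta$, with a new constant $C$. By (2.5), we can fix $\theta$ so that $J'(G_i,u)\ge-2\varepsilon I$.

Apply Lemma 2.3 in $R^m$ with $K=[-\frac12,\frac12]^m$ and $U=(-1,1)^m$. Let $q_\alpha$ enumerate the integer points of $R^m$, and let $i(\alpha)$ be the last coordinate of $q_\alpha$. With $Y(y)=(y'/R,t/\theta)$, put

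$$\chi_\alpha=\chi(Y-q_\alpha),\qquad H=R^2\sum_\alpha W(Y-q_\alpha),\qquad g=\sum_\alpha\pi_\alpha\,(G_{i(\alpha)},u).$$

Here $\pi_\alpha$ is given by (2.6), and $\pi_0=0$.

Whatever $\chi$ is, a large $R$ makes $\sum|\nabla_{y'}\pi_\alpha|\le1$. Then $|J'(g)|\le C_1$, with $C_1$ independent of $(W,\chi)$. Off the walls, $J'(g)\ge-2\varepsilon I$. Each point lies in at most $2^m$ of the supports. We may therefore choose $(W,\chi)$ so that $D_{y'}^2H\ge-\varepsilon I$ everywhere and $D_{y'}^2H\ge C_1I$ on the walls. Then we fix $R$.

By Lemma 2.2, the deformation $\hat g$ of $g$ by $H$ is $(1,C)$-regular and satisfies $J'(\hat g)\ge-3\varepsilon I$. All entries of $J(\hat g)$ are bounded by a constant. Hence $J(\hat g)\ge-4\varepsilon I-\Lambda\,e_m\otimes e_m$ for a constant $\Lambda$. Since $\varepsilon$ is arbitrary, the lemma follows. □

**Proposition 4.2.** *For all $m\ge1$ and $L\ge1$, every positive definite matrix is admissible.*

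**Proof.** We use induction on $m$, so that Lemma 4.1 is available. Let $\mathcal P$ be the interior of the set of admissible matrices. Suppose that $2\varepsilon I\notin\mathcal P$ for some $\varepsilon>0$.

*Step 1: an extremal matrix.* The set

$$\mathcal N=\{P:P\ge\varepsilon I,\ P\notin\mathcal P\}$$

is nonempty and closed. It is bounded by Lemma 4.1, applied with $\varepsilon/2$ and an eigenvector for the largest eigenvalue. Let $T$ bound the trace on $\mathcal N$, and take $\beta>T/\varepsilon$. Let $P$ maximize $\Theta=\operatorname{tr}+\beta\lambda_{\min}$ on $\mathcal N$. Comparison with $2\varepsilon I$ gives $\lambda_{\min}(P)>\varepsilon$.

Choose $\delta\in(0,1/8]$ with $\lambda_{\min}(P)\ge\varepsilon+8\delta$. Superadditivity of $\Theta$ yields

$$|E|\le4\delta,\quad\Theta(E)>0\quad\Longrightarrow\quad P+E\in\mathcal P. \tag{4.1}$$

We use Section 3 with this $P$ and $\beta$, and shall show that $P\in\mathcal P$. By (2.5), the deformation $\hat g$ of $g$ by $H$ satisfies

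$$J(\hat g)\circ\Phi+P=Q(g,H),\qquad Q(g,H):=(1+H_z)(J(g)+P)+E_gH. \tag{4.2}$$

Our aim is to make $Q(g,H)$ uniformly positive definite.

*Step 2: the first deformation.* Let $\gamma$ be given by Proposition 3.5 for this $\delta$. Choose $\varepsilon_1\in(0,\delta]$ with $(m+\beta)\varepsilon_1\le\gamma/2$. Apply Lemma 2.3 with $K=\overline{A_1}$ and $U=B_2$. In our coordinates $|f|\le2L$ on $B_2$. So we can choose $(W,\chi)$ such that, wherever it is placed,

$$|W_z|\le\delta,\qquad E_fW\ge-\varepsilon_1I,\qquad E_fW\ge(2C_0+7)I\ \text{ on the wall}.$$

Let $H_1$ and $(x_i,\rho_i)$ be given by Proposition 3.5 at a scale $r$, with $\eta$ to be fixed in Step 3. Place $(W,\chi)$ at $(x_i,\rho_i)$, obtaining $(W_i,\chi_i)$ with wall $\Sigma_i$. Put

$$H_2=H_1+\sum_iW_i,\qquad\tilde P(x)=P+\frac{E_fH_2(x)}{1+\partial_zH_2(x)}.$$

Then $|\partial_zH_2|\le1/4$, and

$$Q(g,H_2)=(1+\partial_zH_2)(J(g)+\tilde P)+D_g^2H_2-D_f^2H_2. \tag{4.3}$$

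We have $\tilde P\ge P+E$, where

$$E=\frac{E_fH_1-\varepsilon_1\,1_{\bigcup B^i}\,I}{1+\partial_zH_2}.$$

Here $|E|\le4\delta$. Outside the cores, $\Theta(E)\ge\gamma'':=\frac12\min\{\gamma',\gamma/2\}$. Moreover,

$$\tilde P\ge4\delta I\ \text{ everywhere},\qquad\tilde P\ge(C_0+3)I\ \text{ on each }\Sigma_i. \tag{4.4}$$

*Step 3: smoothing around the cores.* For $0<s\le\kappa\inf_i\rho_i$, put

$$\sigma=s+\sum_i(\kappa\rho_i-s)\chi_i,\qquad g_0(x)=f_{\sigma(x)}(x).$$

For small $\kappa$, the function $\sigma$ satisfies the hypothesis of Lemma 2.1(ii). Thus $|J(g_0)|\le C_0$, and $|g_0-f|\le C_0\kappa\rho_i$ on $B^i$. By Proposition 3.5(iv), we can fix $\kappa$, independently of $\eta$, so that also

$$|D_{g_0}^2H_2-D_f^2H_2|\le\delta\quad\text{on }B^i.$$

Now fix $\eta\le\eta_0$ by Lemma 2.1(iii), for these $\kappa$ and $\delta$.

Near a point of $\operatorname{supp}\chi_i\setminus\Sigma_i$ we have $g_0=f_{\kappa\rho_i}$, so $J(g_0)\ge-\delta I$ there. On $\Sigma_i$ we have $J(g_0)\ge-C_0I$. In both cases (4.3) and (4.4) give

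$$Q(g_0,H_2)\ge\delta I\quad\text{on }V:=\bigcup_i\operatorname{supp}\chi_i. \tag{4.5}$$

The set $V$ contains all cores, and its boundary lies in $\bigcup\Sigma_i$. Outside $V$ we have $g_0=f_s$.

*Step 4: smoothing elsewhere.* By (4.1), the compact set

$$\{P+E:|E|\le4\delta,\ \Theta(E)\ge\gamma''\}$$

lies in $\mathcal P$. Hence there are finitely many admissible matrices $P_j$ and a constant $\varepsilon_2\in(0,\delta]$ such that, at each point outside $V$, one has $\tilde P\ge P_j+2\varepsilon_2I$ for some $j$. Choose $(s,C)$-regular maps $g_j$, $j\ge1$, with $J(g_j)\ge-P_j$. We take a common constant $C\ge C_0$.

By Proposition 3.5(iv) and (2.2), there is a constant ratio $r'/r$ such that $\tilde P$ oscillates by at most $\varepsilon_2$ on each box of radius $2r'$. Let $\Gamma$ be the set of points outside $V$ at which the inequality $\tilde P\ge(C_0+1)I$ fails. Take an $r'$-net $\{x_\alpha'\}$ in $\Gamma$.

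By (4.4), the boxes $B(x_\alpha',2r')$ meet no $\Sigma_i$. Being connected, they do not meet $V$. On each of them, $\tilde P\ge P_{j(\alpha)}+\varepsilon_2I$ for some $j(\alpha)$.

Take a second pair $(W',\chi')$ from Lemma 2.3, with $K=\overline{B_1}$ and $U=B_2$. Place it at each $(x_\alpha',r')$, and form the partition (2.6). Define

$$g=\pi_0g_0+\sum_\alpha\pi_\alpha g_{j(\alpha)},\qquad H=H_2+\sum_\alpha W_\alpha'.$$

Near $V$ we have $g=g_0$ and $H=H_2$, so (4.5) applies.

Outside $V$, all the maps being combined are $(s,C)$-regular. For any fixed $\chi'$, the derivatives of the partition contribute terms to $|\nabla_fg|$ and $s|g_z|$ that tend to zero with $s/r'$. So for small $s/r'$ we have $|J(g)|\le C_1$ outside $V$, with $C_1$ independent of $(W',\chi')$. On this set,

$$Q(g,H)=(1+\partial_zH_2)(J(g)+\tilde P)+\sum_\alpha\big(\partial_zW_\alpha'\,J(g)+D_f^2W_\alpha'\big)+(D_g^2H-D_f^2H). \tag{4.6}$$

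The boxes $B(x'_\alpha,2r')$ have bounded overlap. We can therefore choose $(W',\chi')$ so that $\sum|\partial_zW_\alpha'|\le1/4$, and so that the sum in (4.6) is at least $-\frac14\varepsilon_2I$ everywhere and at least $(2C_1+1)I$ on the new walls. Finally we fix $s/r'$ so small that all the earlier requirements hold and the last term of (4.6) has norm at most $\varepsilon_2/4$.

On the new walls, the first term of (4.6) is at least $-2C_1I$. Off these walls there are two possibilities. Either $g=g_{j(\alpha)}$ locally and the point lies in $B(x_\alpha',2r')$, or $g=f_s$ locally and the point is not in $\Gamma$. In both cases the first term is at least $\frac34\varepsilon_2I$. Thus

$$Q(g,H)\ge\tfrac14\varepsilon_2I$$

everywhere.

All ratios between $r$, $\rho_i$, $r'$ and $s$ are bounded by constants. So $g$ and $H$ satisfy the hypotheses of Lemma 2.2 at scale $s$. By (4.2), the matrix $P-\frac14\varepsilon_2I$ is admissible. Hence $P\in\mathcal P$, a contradiction. □

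## 5. Quasimonotone Maps

We now return to continuous maps on $S\subset R^n$. From here on, constants may depend on the given map. The link with the normal form is the following inequality for a field $\nu$ of unit vectors, with some $c>0$:

$$\min\{\langle\nu(x),x'-x\rangle,\ \langle\nu(x'),x-x'\rangle\}\le-c\big(|x-x'|^2+|\nu(x)-\nu(x')|^2\big). \tag{5.1}$$

**Lemma 5.1.** *Let $F:S\to R^n$ be continuous and quasimonotone. Let $K\subset S$ be compact and contain no zero of $F$. For each $\delta>0$ there is a unit field $\nu$ satisfying (5.1) on a neighborhood of $K$, with $|\nu-F/|F||\le\delta$ on $K$.*

**Proof.** Take $R$ large and $\varepsilon>0$ small. Put

$$r(w)=\varepsilon(R^2-|w|^2),\qquad D(x)=\{w:|x-w|\le r(w)\}.$$

For $x$ near $K$, the set $D(x)$ is compact and convex, has $x$ in its interior, and lies within distance $\varepsilon R^2$ of $x$. It is contained in $S\setminus F^{-1}(0)$. On it we have $r\ge\varepsilon R^2/2$ and $|\nabla r|<1$.

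By the Hartman–Stampacchia theorem [8], there is $w\in D(x)$ with $\langle F(w),w'-w\rangle\ge0$ for all $w'\in D(x)$. Choose one such $w$. Since $F(w)\ne0$, it is a boundary point. Thus $x=w+r(w)\nu$ for a unit vector $\nu=\nu(x)$, and $F(w)$ is a positive multiple of the inner normal $p=\nu+\nabla r(w)$. It follows that $\nu\to F/|F|$ uniformly on $K$ as $\varepsilon\to0$.

We record an identity in a form that will also serve in Section 6. Let $x=w+\varrho\nu$ and $x'=w'+\varrho'\nu'$, with unit vectors $\nu,\nu'$. Put $p=\nu+\nabla r(w)$, $e=r(w)-\varrho$ and $e'=r(w')-\varrho'$. Then

$$\langle\nu,x'-x\rangle=\langle p,w'-w\rangle-\varepsilon|w'-w|^2-\tfrac12\varrho'|\nu'-\nu|^2-(e'-e). \tag{5.2}$$

In the present case $e=e'=0$. By quasimonotonicity, any two points can be ordered so that $\langle p,w'-w\rangle\le0$. Since $|x-x'|\le C(|w-w'|+|\nu-\nu'|)$, inequality (5.1) follows. □

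**Proposition 5.2.** *Let $\nu$ be a unit field satisfying (5.1) on an open set $\Omega\subset R^n$. Let $K_0\subset K\subset\Omega$ be compact, where $K_0$ may be empty. Suppose that $\nu$ is smooth and satisfies (1.1) near $K_0$. For each $\delta>0$ there is a smooth map $G$ near $K$ such that $G=\nu$ near $K_0$, and such that $|G-\nu|\le\delta$ and (1.1) hold on $K$.*

**Proof.** The two inner products in (5.1) add up to $-\langle\nu(x')-\nu(x),x'-x\rangle$. Hence

$$|\nu(x')-\nu(x)|\le C\big(|x'-x|+|\langle\nu(x),x'-x\rangle|^{1/2}\big). \tag{5.3}$$

In particular $\nu$ is continuous. If $n=1$, it is locally constant and we take $G=\nu$. Let $n\ge2$.

We first approximate near one point. After a rotation, $\nu_n\le-1/2$ on a small ball around it. There $\nu$ is a positive multiple of $(f^0,-1)$, with $f^0$ bounded. By (5.3), $f^0$ satisfies (2.2) for some $L$. By (5.1),

$$\max\{\tau(x,x'),\tau(x',x)\}\ge c|y'-y|^2.$$

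Replace $z$ by $z-c|y|^2$ and $f^0$ by $f=f^0-2cy$. This subtracts $c|y'-y|^2$ from $\tau$, so $f$ is normal with a larger $L$.

Proposition 4.2 gives $(s,C)$-regular approximations of $f$ with $J\ge-cI$. Returning to the old coordinates is the deformation by $c|y|^2$. By (2.5), it yields approximations $g$ of $f^0$ with $J(g)\ge cI$. On a smaller ball and for all small $s$, the smooth field $G_*=(g,-1)/|(g,-1)|$ therefore satisfies

$$|G_*-\nu|\le Cs,\qquad|DG_*u|\le C\big(|u|+|\langle\nu,u\rangle|/s\big)\quad\text{for all }u, \tag{5.4}$$

$$\langle u,DG_*u\rangle\ge c_1|u|^2\quad\text{for }u\perp G_*. \tag{5.5}$$

The constants $C$ and $c_1>0$ do not depend on $s$.

We now join these approximations. Let $K'\subset\Omega$ be a compact neighborhood of $K$. Let $O$ be a bounded open neighborhood of $K_0$ such that $\nu$ is smooth and satisfies (1.1) near $\overline O$; if $K_0$ is empty, so is $O$. Cover $K'\setminus O$ by finitely many closed balls $K_\alpha$. We require each $K_\alpha$ to lie in an open ball $U_\alpha$ that misses $K_0$ and carries fields $G_\alpha$ as above.

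Choose $(W_\alpha,\chi_\alpha)$ by Lemma 2.3 for $K_\alpha\subset U_\alpha$, with parameters $\varepsilon$ and $\Lambda$. Using (2.6), put

$$G'=\pi_0\nu+\sum_\alpha\pi_\alpha G_\alpha,\qquad W=\sum_\alpha W_\alpha.$$

The field $G'$ is smooth near $K'$, because $\pi_0$ vanishes near $K'\setminus O$. If $u\perp G'$, then $|\langle\nu,u\rangle|\le Cs|u|$. By (5.4), for small $s$ we obtain $|DG'u|\le C_1|u|$ on $K'$, with $C_1$ independent of the walls. Off the walls, $G'$ satisfies (5.5), with a constant $c_1$ that is also independent of them.

Fix a smooth compactly supported field $V$ with $|V-\nu|\le1/4$ on $K'$. For small $\varepsilon$, the map $\Phi(x)=x-W(x)V(x)$ is a diffeomorphism of $R^n$ which is $C^1$-close to the identity, and $\Phi^{-1}(K)$ lies in the interior of $K'$. Define $G$ by

$$G'=D\Phi^T(G\circ\Phi).$$

Then $u\perp G'$ if and only if $u'=D\Phi\,u$ is orthogonal to $G\circ\Phi$. Differentiating the definition gives

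$$\langle u',DG(\Phi)u'\rangle=\langle u,DG'u\rangle+\langle G\circ\Phi,V\rangle\,\langle u,D^2Wu\rangle+O(\varepsilon)|u|^2.$$

For small $\varepsilon$ and $s$, the factor $\langle G\circ\Phi,V\rangle$ lies in $[1/2,2]$. Choose $\Lambda=2C_1+2$, then $\varepsilon$ small, and finally $s$ small. For $0\ne u\perp G'$, the right side is then positive both on and off the walls. Also $|G-\nu|\le\delta$ on $K$, and nothing has been changed near $K_0$. □

**Theorem 5.3.** *A continuous map $F:S\to R^n$ is quasimonotone if and only if it is the locally uniform limit on $S$ of a sequence of $C^\infty$ quasimonotone maps from $R^n$ to $R^n$.*

**Proof.** Quasimonotonicity passes to pointwise limits, which proves the "if" part.

Conversely, let $K\subset S$ be compact and $0<\delta<1$. Put $K_1=\{x\in K:|F(x)|\ge\delta\}$. If $K_1$ is empty, the zero map is within $\delta$ of $F$ on $K$. Otherwise take $\nu$ from Lemma 5.1 for $K_1$. Choose $\rho>0$ such that the closed $2\rho$-neighborhood $K_2$ of $K_1$ lies in the domain of $\nu$. Proposition 5.2 gives a smooth $G$ satisfying (1.1) on $K_2$, with $|G-\nu|\le\delta'$ there. We take $\delta'\le\delta$ with $\delta'\operatorname{diam}K_2<c\rho^2$.

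Let $x,x'$ lie in the open $\rho$-neighborhood $O$ of $K_1$. We claim that $\langle G(x),x'-x\rangle$ and $\langle G(x'),x-x'\rangle$ are not both positive. If $|x-x'|\le\rho$, the segment $[x,x']$ lies in $K_2$, and (1.2) applies to it. If $|x-x'|>\rho$, the claim follows from (5.1) and the choice of $\delta'$.

Choose a nonnegative $\mu\in C_c^\infty(O)$ with $|\mu-|F||\le2\delta$ on $K$. The map $\mu G$, extended by zero, is smooth and quasimonotone on $R^n$. It is within $C\delta$ of $F$ on $K$, where $C$ depends only on $\max_K|F|$. Exhausting $S$ by compact sets completes the proof. □

The same argument applies to the directions of certain set-valued maps. A set-valued map is quasimonotone if the defining implication holds for every choice of values.

**Corollary 5.4.** *Let $T$ be an upper semicontinuous quasimonotone set-valued map on $S$ whose values are nonempty, compact and convex and do not contain $0$. For each compact $K\subset S$ and $\delta>0$ there is a polynomial map $G$ satisfying (1.1) on $K$ with the following property: for every $x\in K$ there are $w\in S$ and $w^*\in T(w)$ such that*

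$$|x-w|+\big|G(x)-w^*/|w^*|\big|\le\delta.$$

**Proof.** By [2], each nonempty compact convex $D\subset S$ contains a point $w$ with some $w^*\in T(w)$ such that $\langle w^*,w'-w\rangle\ge0$ for all $w'\in D$. The proof of Lemma 5.1 applies with $w^*$ in place of $F(w)$. It gives a field $\nu$ satisfying (5.1), with $|x-w|+|\nu(x)-w^*/|w^*||=O(\varepsilon)$. Apply Proposition 5.2, and approximate the result by polynomials in $C^1$ on $K$. □

## 6. Pseudomonotone Maps

The approximations in Theorem 5.3 may vanish on open sets. For a pseudomonotone map, the strict criterion can be achieved on the zero set as well.

**Theorem 6.1.** *Let $F:S\to R^n$ be continuous and pseudomonotone, and let $K\subset S$ be compact and convex. Then $F$ is the uniform limit on $K$ of polynomial maps that satisfy (1.1) at every point of $K$. Each of these maps satisfies (1.2), and so is strictly and strongly pseudomonotone on $K$.*

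**Proof.** Polynomials approximate smooth maps in $C^1$ on $K$, and (1.1) is stable. So it suffices to find smooth approximations near $K$. If $F$ has no zero in $K$, apply Lemma 5.1 and Proposition 5.2, and multiply the result by a smooth positive approximation of $|F|$.

Otherwise we may assume that $0\in K$ and $F(0)=0$. Let $Z=F^{-1}(0)$. By pseudomonotonicity, every $w'\in Z$ satisfies

$$\langle F(w),w'-w\rangle\le0\quad\text{for all }w\in S. \tag{6.1}$$

Conversely, a point $w'\in S$ satisfying (6.1) lies in $Z$, since $F$ is continuous and $S$ is open. Thus $Z$ is convex.

Let $\Omega$ be an open neighborhood of $K$ with compact closure in $S$. Take $r$ and $D(x)$ as in Lemma 5.1, with $\varepsilon$ so small that $D(x)\subset S$ for all $x\in\Omega$. Put $r_0=r(0)$. We write each $x\in\Omega\setminus\{0\}$ as $w+\varrho\nu(x)$, with $|\nu(x)|=1$, according to three cases.

(a) If $D(x)$ misses $Z$, choose $w$ as in Lemma 5.1, and put $\varrho=r(w)$.

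(b) If $D(x)$ meets $Z$ but does not contain $0$, let $w$ be the point of least norm in $D(x)\cap Z$. Since $[0,w]\subset Z$, this point lies on the boundary of $D(x)$. Put $\varrho=r(w)$.

(c) If $0\in D(x)$, that is, if $|x|\le r_0$, put $w=0$ and $\varrho=|x|$.

In the notation of (5.2), $e=0$ in cases (a) and (b), and $e\ge0$ in case (c). We claim that any two points can be ordered so that

$$\langle p,w'-w\rangle\le0\quad\text{and}\quad e'\ge e. \tag{6.2}$$

If both points are of type (a), this is quasimonotonicity. If only $x$ is of type (a), it follows from (6.1). If both are of type (c), order them by the value of $e$.

In the remaining case we may assume that $x$ is of type (b), $w'\in Z$ and $|w'|\le|w|$. If $\langle p,w'-w\rangle$ were positive, then $w+t(w'-w)$ would lie in $D(x)\cap Z$ for small $t>0$. This point has smaller norm than $w$, a contradiction. This proves (6.2).

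On $\Omega\cap\{|x|>r_0/4\}$, the number $\varrho$ is bounded away from zero. Moreover $0\le e'-e\le r_0$ and

$$|x-x'|\le C\big(|w-w'|+|\nu-\nu'|+e'-e\big).$$

Hence (5.2) and (6.2) give (5.1) on this set. For $0<|x|<r_0$ we have $\nu(x)=x/|x|$, which is smooth and satisfies (1.1).

Let $0<\delta<1$. Take $\varepsilon$ so small that $\Omega$ contains the closed ball of radius $r_0$, and that $|\nu-F/|F||\le\delta$ at all points of $K$ where $|F|\ge\delta$. Apply Proposition 5.2 to

$$K_0=\{|x|=r_0/2\}\quad\text{and}\quad K_0\cup\{x\in K:|x|\ge r_0/2\}.$$

Extend the resulting field $G$ by $x/|x|$ to $0<|x|<r_0/2$. Choose a function $\mu$ that is smooth and positive away from $0$, equals $|x|$ near $0$, and satisfies $|\mu-|F||\le\delta$ on $K$.

The map $\mu G$ is the identity near $0$. It is therefore smooth near $K$ and satisfies (1.1) on all of $K$. Finally $|\mu G-F|\le C\delta$ on $K$, where $C$ depends only on $\max_K|F|$. □

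For maps without zeros we obtain a characterization.

**Corollary 6.2.** *For a continuous map $F:S\to R^n$ without zeros, the following conditions are equivalent:*

(i) *$F$ is quasimonotone;*

(ii) *$F$ is pseudomonotone;*

(iii) *on every compact convex $K\subset S$, the map $F$ is a uniform limit of polynomial maps satisfying (1.1) on $K$.*

**Proof.** The implication from (i) to (ii) is well known, and we recall the argument. If $\langle F(x),x'-x\rangle>0$, then continuity and (i) give $\langle F(x'),x'-x''\rangle\ge0$ for all $x''$ near $x$. Since $F(x')\ne0$, the inequality is strict at $x''=x$.

Theorem 6.1 shows that (ii) implies (iii). Finally, (iii) implies (i) by (1.2) and passage to the limit. □

In consumer theory, the weak weak axiom for an inverse demand function $g$ says that $-g$ is pseudomonotone, and (1.1) for $-g$ says that the Antonelli matrix of $g$ is negative definite; see [9]. Thus a continuous, strictly positive inverse demand on the open positive orthant satisfies this axiom exactly when, on every compact convex subset, it is a uniform limit of smooth inverse demands with negative definite Antonelli matrix. No transitivity or integrability assumption is needed.
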